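\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\X{\mathcal{X}}\def\V{\mathcal{V}}\def\I{\mathcal{I}}\def\Y{\mathcal{Y}}
\def\J{\mathcal{J}}\def\Z{\mathcal{Z}}\def\M{\mathcal{M}}\def\K{\mathcal{K}}
\def\na{\mathrm{na}}\def\KL{\mathrm{KL}}\def\Reg{\mathrm{Reg}}
\def\UCB{\mathrm{UCB}}\def\BM{d_{\mathrm{BM}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{The Complexity of Non-Stationary Best-Arm Identification\\ under Arbitrary Noise and Feedback}
\author{Claude}
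\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best-arm identification (BAI) when an adversary may change the environment in every round and the target is the best arm in hindsight. For linear bandits with unit noise, Maynard-Zhang, Xiong, Jamieson and Fazel showed that a non-adaptive design tuned to the edges of the arm polytope has the optimal error exponent, up to constants. Their lower bound comes entirely from the noise, and it vanishes in the classical adversarial model, which has none. We give a non-asymptotic characterization for every finite arm set, every symmetric parameter set and arbitrary feedback. For small gaps and high confidence, the smallest detectable gap is a Hellinger modulus of continuity in which the design is chosen \emph{after} the adversary's distribution. This holds up to universal constants and an additive full-information term, which we remove for bandit feedback unless the problem is nearly one-dimensional. Three consequences follow for linear bandits. First, we obtain an explicit arm-set-dependent complexity at every noise level. Second, adaptive sampling can improve the error exponent of every non-adaptive design by a factor of order $d$, even against an adversary. Third, when rewards are bounded and noise-free and the arms fill a symmetric polytope, the dimension in the exponent for finding a near-best arm is replaced, up to a logarithm, by the squared Banach--Mazur distance to the Euclidean ball.
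\end{abstract}

\section{Introduction}

We ask how hard it is to identify the best arm in an environment that changes arbitrarily. In the linear version of the problem, an adversary picks $\theta_1,\dots,\theta_T\in\R^d$. The learner plays arms $x_t\in\X$, observes $x_t^\top\theta_t$ plus noise, and must name the maximizer of $x^\top\sum_t\theta_t$. It can fail for two reasons. Its observations are noisy, and it sees only one projection of each $\theta_t$. Only the second reason is specific to non-stationarity, so a natural question is \emph{what non-stationarity costs when it is not hidden by the noise}.

The known optimal strategies are all non-adaptive: uniform sampling for multi-armed bandits \citep{abbasi}, the G-optimal design for worst-case linear bandits \citep{xiong}, and the Adjacent-optimal design for a given arm set \citep{mz}. The last work shows that, under unit noise, the optimal error probability at gap $\Delta$ is $\exp(-\Theta(T\Delta^2/\Gamma_{\mathrm{Adj}}))$, where
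\begin{equation}\label{eq:adj}
\Gamma_{\mathrm{Adj}}:=\min_{\lambda\in\triangle_\X}\ \max_{x,x'\text{ adjacent}}\|x-x'\|^2_{A(\lambda)^{-1}},\qquad A(\lambda)=\sum_x\lambda_xxx^\top .
\end{equation}
Now let the noise level be $\sigma$, with $\|x\|_2\le1$ and $\|\theta_t\|_2\le B$. The same arguments place the complexity between $\sigma^2\Gamma_{\mathrm{Adj}}$ and $(\sigma^2+B^2)\Gamma_{\mathrm{Adj}}$. These agree only when the noise is as large as the possible drift. For the adversarial linear bandit, where $\sigma=0$, the lower bound is empty. We determine the complexity across this whole range, and find that both the quantity \eqref{eq:adj} and the optimality of non-adaptive sampling are effects of large noise.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{A complexity measure for arbitrary feedback.} We introduce the \emph{adaptive modulus} $\omega$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $\omega(\log(1/\delta)/T)$ is the smallest gap that can be identified with error probability $\delta$, in the precise sense of Corollary~\ref{cor:main}. The result covers every finite-armed structured bandit whose set of mean vectors is symmetric, and it also covers the search for a near-best arm.
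\item \textbf{An optimal adaptive algorithm.} In the definition of $\omega$, the design may depend on the distribution that the adversary uses. The algorithm \textsf{Balance-BAI} attains $\omega$ although no such distribution need exist. It does so by running exponential weights on the widths of its own confidence intervals.
\item \textbf{Linear bandits at every noise level.} Theorem~\ref{thm:ball} evaluates $\omega$ in the model above for all $\sigma\ge0$. Theorem~\ref{thm:adapt} shows that adaptivity can gain a factor of order $\sqrt d$ in the modulus, hence $d$ in the error exponent, and that the gain in the modulus is never larger. Theorem~\ref{thm:bm} identifies the Banach--Mazur distance as the governing quantity for bounded, noise-free rewards.
\end{itemize}

\section{Related Work}

\paragraph{Best-arm identification in non-stationary environments.}
The closest work is \citet{mz}, and we use two of its ideas. One is the reduction to adjacent arms. The other is a lower bound in two phases, the second of which exposes the edge that the learner measured worst in the first. That construction builds on \citet{abbasi}, who treat noise-free rewards for unstructured arms. \citet{xiong} give linear upper bounds that scale with $d$.

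\paragraph{Moduli of continuity and decision making.}
Without actions, the Hellinger modulus governs the estimation of a linear functional over a convex model \citep{dl,jn}. \citet{pw} extend this to averages of non-random parameters. Our $\omega$ has the form of a constrained decision-estimation coefficient \citep{fgh} of a convexified class. Convexified coefficients control adversarial regret \citep{frss}. \citet{cr} use them for changing environments whose target is determined by a constraint fixed in advance, and their upper and lower bounds are separated by the log-cardinality of the class. Our one-round design is a form of exploration by optimization \citep{exo,frss}. We combine rounds with an approachability argument \citep{blackwell} applied to confidence widths, which avoids any dependence on the size of the class.

\paragraph{Adaptivity and geometry.}
For stationary linear bandits, \citet{maiti} find a polynomial gain from adaptivity in the part of the sample complexity that does not depend on $\delta$. Our gain is in the coefficient of $\log(1/\delta)$. Variance-weighted designs appear in heteroskedastic stationary BAI \citep{weltz} and in adaptive Neyman allocation \citep{dai}. The effect of norm constraints on adversarial \emph{regret} is studied by \citet{bck} and \citet{bcl}. Theorem~\ref{thm:bm} parallels the role of factorization norms in local privacy \citep{enu}, and its proof bounds the trace of a Fisher information, as \citet{bho} do under communication constraints.

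\section{Preliminaries}

\paragraph{Notation.}
We write $\|x\|_A^2=x^\top Ax$, and $\triangle_S$ for the distributions on a finite set $S$. The symbols $c$, $C$ and $\delta_0$ denote positive universal constants. The arm set $\X\subset\R^d$ is finite and spans $\R^d$. Let $\V$ be the vertex set of $\conv(\X)$, with $|\V|\ge2$. Let $\Y$ be the set of ordered pairs of distinct vertices, and let $\I\subseteq\Y$ consist of the pairs that form an edge. Such vertices are called adjacent.

\begin{lemma}[Adjacency; \citealp{mz}]\label{lem:adj}
Let $x\in\V$ and $\theta\in\R^d$. If $x$ does not maximize $y^\top\theta$ over $\X$, then some vertex adjacent to $x$ is strictly better. If $(x-y)^\top\theta\ge\Delta>0$ for all $y$ adjacent to $x$, then $x$ is the unique maximizer and $(x-y)^\top\theta\ge\Delta$ for all $y\in\V\setminus\{x\}$.
\end{lemma}
\begin{proof}
For $y\in\X$, the vector $y-x$ is a non-negative combination of the edge directions at $x$ \citep[Lemma~3.6]{ziegler}. This gives the first claim and uniqueness. The best vertex other than $x$ then has a strictly better neighbor, which can only be $x$.
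\end{proof}

\paragraph{Standard tools.}
For laws $\mu,\mu'$ with densities $p,p'$, let $h^2(\mu,\mu')=\int(\sqrt p-\sqrt{p'})^2$. This divergence is jointly convex, obeys data processing, and is at most $\chi^2$. From $p+p'\le(\sqrt p+\sqrt{p'})^2\le2(p+p')$ and Cauchy--Schwarz,
\begin{equation}\label{eq:hel}
h^2\le\int\frac{(p-p')^2}{p+p'}\le2h^2,\qquad(\E_\mu f-\E_{\mu'}f)^2\le2h^2\,(\E_\mu f^2+\E_{\mu'}f^2).
\end{equation}
We also use the following results.
\begin{itemize}
\item \emph{Bretagnolle--Huber} \citep[Theorem~14.2]{ls}. For every event $E$, we have $\P(E^c)+\Q(E)\ge\frac12\exp(-\KL(\P,\Q))$.
\item \emph{Kiefer--Wolfowitz} \citep[Theorem~21.1]{ls}. A compact set that spans $\R^k$ carries a finitely supported distribution, called G-optimal, whose second-moment matrix $G$ satisfies $\|y\|_{G^{-1}}^2\le k$ on the set.
\item \emph{Minimax} \citep{fan}. Let a real function $F(a,b)$ be convex in $a$ on a convex set, and continuous and affine in $b$ on a compact convex Hausdorff set. Then $\inf_a\max_bF=\max_b\inf_aF$.
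\end{itemize}

\section{BAI in Non-Stationary Bandits with General Feedback}

The learner knows a compact metric space $\M$ of \textbf{models}. A model $\nu$ has a parameter $\theta(\nu)\in\R^d$ and, for each arm $x$, an observation law $\nu_x$ on a Polish space. We assume that $\theta(\nu)$ is continuous in $\nu$, that $\nu_x$ is weakly continuous in $\nu$, and that $\Theta:=\theta(\M)$ satisfies $\Theta=-\Theta$. We exclude the trivial case in which all arms tie under every parameter.

An adversary fixes $\nu^1,\dots,\nu^T\in\M$. In round $t$, the learner picks $x_t\in\X$ and observes $o_t\sim\nu^t_{x_t}$. At the end it outputs $\widehat x\in\X$. Put $\theta_t=\theta(\nu^t)$ and $\bar\theta=\frac1T\sum_t\theta_t$. The best arm $x_*$ maximizes $x^\top\bar\theta$, and the \textbf{min-gap} is $\min_{x\in\V\setminus\{x_*\}}(x_*-x)^\top\bar\theta$. We write $\Reg_\theta(x)=\max_{y\in\X}(y-x)^\top\theta$. An algorithm is \textbf{non-adaptive} if it draws $(x_1,\dots,x_T)$, from any joint law, before it sees any observation.

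The main example is \textbf{bandit feedback at noise level $\sigma\ge0$}. Here $\Theta$ is a symmetric convex body. A model consists of $\theta\in\Theta$ and a zero-mean $\sigma$-sub-Gaussian law for the noise $\epsilon$, and arm $x$ returns $r=x^\top\theta+\epsilon$. These noise laws form a weakly compact set, so the assumptions hold. The case $\sigma=1$ is the model of \citet{mz}. A general $K$-armed structured bandit, with any side observations, is obtained by letting $\X$ be the standard basis of $\R^K$ and $\theta(\nu)$ the vector of means.

\subsection{The Critical Gap}

We treat two goals together and index them by $\J\in\{\I,\Y\}$.

\begin{definition}
The \textbf{critical gap} $\Delta^*_\I(T,\delta)$ is the infimum of those $\Delta>0$ for which some algorithm has $\P(\widehat x\ne x_*)\le\delta$ on every sequence with min-gap at least $\Delta$. Likewise, $\Delta^*_\Y(T,\delta)$ is the infimum of those $\Delta>0$ for which some algorithm has $\P(\Reg_{\bar\theta}(\widehat x)>\Delta)\le\delta$ on every sequence. Allowing only non-adaptive algorithms defines $\Delta^{\na}_\J(T,\delta)$.
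\end{definition}

All our results assume the following high-confidence regime:
\begin{equation}\label{eq:regime}
\delta\le\delta_0/|\J|,\qquad L:=\log(1/\delta),\qquad s:=L/T\le1 .
\end{equation}
A critical gap of order $\sqrt{\Gamma s}$ corresponds to an optimal error probability of $\exp(-\Theta(T\Delta^2/\Gamma))$.

\subsection{The Adaptive Modulus}

Let $\Z=\{x-x':(x,x')\in\J\}$ be the set of \textbf{contrasts}, and define the seminorm $\|v\|_\J=\max_{z\in\Z}z^\top v$. For a prior $P$ on $\M$, write $\theta(P)=\int\theta(\nu)\,dP$ and $P_x=\int\nu_x\,dP$. For a design $\lambda\in\triangle_\X$, let
\[
D_\lambda(P,Q)=\sum_x\lambda_x\,h^2(P_x,Q_x).
\]
This is the squared Hellinger distance between the two laws of the pair $(x,o)$.

\begin{definition}
The \textbf{adaptive} and \textbf{non-adaptive moduli} are
\begin{align}
\omega_\J(s)&:=\sup_P\ \inf_{\lambda\in\triangle_\X}\ \sup_{Q:\,D_\lambda(P,Q)\le s}\|\theta(Q)-\theta(P)\|_\J,\label{eq:omega}\\
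\omega^{\na}_\J(s)&:=\inf_{\lambda\in\triangle_\X}\ \sup_P\ \sup_{Q:\,D_\lambda(P,Q)\le s}\|\theta(Q)-\theta(P)\|_\J.
\end{align}
\end{definition}

Restricting $P$ and $Q$ to point masses with unit Gaussian noise leads to the design problem \eqref{eq:adj}. General priors let the adversary create noise of its own by moving $\theta_t$ at random. It also decides which arms receive this noise, and so the order of $\sup_P$ and $\inf_\lambda$ matters.

Three geometric quantities delimit our results.
\begin{itemize}
\item The \textbf{range} is $R_\J=\max_{\theta\in\Theta}\|\theta\|_\J$.
\item The \textbf{planar range} $\rho_\J\le R_\J$ is the supremum of those $r$ for which some two-dimensional subspace $H$ satisfies $\{\theta\in H:\|\theta\|_\J\le r\}\subseteq\Theta$. It is $0$ if there is no such $r$. A small ratio $\rho_\J/R_\J$ means that the problem is nearly one-dimensional.
\item The \textbf{edge margin} $\kappa_\I$ is the largest $\kappa$ with the following property. For every $(x,x')\in\I$, some $w\in\conv(\Theta)$ satisfies $x^\top w=x'^\top w\ge y^\top w+\kappa$ for all other vertices $y$. It is positive when $\Theta$ spans $\R^d$. We set $\kappa_\Y=\infty$.
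\end{itemize}
We drop the subscript $\J$ when it is clear. In every model class,
\begin{equation}\label{eq:floor}
R\sqrt s\le\omega(s)\le\omega^{\na}(s).
\end{equation}
For the first inequality, take two models with parameters $\pm\theta$, where $\|\theta\|_\J=R$. Let $P$ give them equal weights and $Q$ the weights $(1\pm\sqrt s)/2$. Then $D_\lambda(P,Q)\le\chi^2(Q,P)=s$ for every $\lambda$. Thus $R\sqrt s$ is the part of the modulus that is present even under full information.

\section{Lower Bound of BAI in Non-Stationary Bandits}

\begin{theorem}\label{thm:lower}
Let $\J\in\{\I,\Y\}$ and assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] In every model class,
\[
\Delta^*(T,\delta)\ge\tfrac1{40}\min\{\omega(s),\kappa\}-2R\sqrt s .
\]
The same inequality holds with $\Delta^{\na}$ and $\omega^{\na}$ in place of $\Delta^*$ and $\omega$.
\item[(b)] Under bandit feedback at any noise level, if $\rho\sqrt s\le\kappa/4$, then $\Delta^*(T,\delta)\ge\rho\sqrt s/320$.
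\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. All of its hard instances have $\theta_t\in\Theta$, which is why the edge margin appears.

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

\paragraph{First step.} For a third of the horizon, the adversary draws models independently from a prior $P$. This determines the learner's average design $\lambda$ on those rounds. By \eqref{eq:omega}, there is a prior $Q$ that is hard to distinguish from $P$ under $\lambda$ and that moves some contrast by about $\omega(s)$.

\paragraph{Second step.} The remaining rounds have the same law under both hypotheses. They cancel the common part of the first phase, which the symmetry of $\Theta$ permits, and they expose the edge whose contrast moved most. The two hypotheses then have different best arms. The term $2R\sqrt s$ accounts for the fluctuation of $\bar\theta$ around its mean. Part (b) turns this fluctuation against the learner: one linear measurement cannot determine a random point on a circle.

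\section{Matching Upper Bound}

\subsection{The Width-Optimal Design}

Put $\eta=s/(5\omega(s))$. A \textbf{rule} is a design $\lambda$ together with one score function $U_z(x,o)\in[-\frac12,\frac12]$, continuous in $o$, for each $z\in\Z$. Let $\E_\nu$ denote expectation over $x\sim\lambda$ and $o\sim\nu_x$. Define
\begin{align}
c_z&:=\max_{\nu\in\M}\big\{\eta z^\top\theta(\nu)-\E_\nu[U_z-U_z^2]\big\},\label{eq:c}\\
\ell_z(\nu)&:=c_z+\E_\nu[U_z+U_z^2]-\eta z^\top\theta(\nu).\label{eq:ell}
\end{align}
The constant $c_z$ is known to the learner, and it makes $U_z+c_z$ an overestimate of $\eta z^\top\theta(\nu)$ in every model. The quantity $\ell_z(\nu)$ controls the size of the overestimate.

\begin{lemma}[Width-optimal design]\label{lem:rule}
For every $q\in\triangle_\Z$ there is a rule with
\[
\max_{\nu\in\M}\sum_{z\in\Z}q_z\ell_z(\nu)<s/4 .
\]
The rule can be chosen from a finite list, measurably in $q$.
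\end{lemma}

\subsection{Width-Balancing Best-Arm Identification (Balance-BAI)}

Algorithm~\ref{alg} keeps a sum $S_z$ of overestimates for each contrast. The sum $S_z+S_{-z}$ measures the width of the confidence interval for $z$. The learner observes this width, although it does not observe its estimation error. It can therefore direct its samples toward the widest intervals.

\begin{algorithm}[ht]
\caption{\textsf{Balance-BAI}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$; confidence $\delta$; arm set $\X$; class $\M$; goal $\J\in\{\I,\Y\}$
\STATE $S_z\leftarrow0$ for all $z\in\Z$
\FOR{$t=1,\dots,T$}
\STATE $q_z\propto\exp\big((S_z+S_{-z})/2\big)$
\STATE Take the rule $(\lambda,U)$ of Lemma~\ref{lem:rule} for $q$, with its constants $c_z$
\STATE Play $x_t\sim\lambda$ and observe $o_t$
\STATE $S_z\leftarrow S_z+U_z(x_t,o_t)+c_z$ for all $z\in\Z$
\ENDFOR
\STATE $\UCB_z\leftarrow(S_z+2L)/(\eta T)$ for all $z\in\Z$
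\STATE \textbf{return} $\widehat x\in\argmin_{x\in\V}\max_{y:(y,x)\in\J}\UCB_{y-x}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime}. On every sequence of models, with probability at least $1-\delta$, \textsf{Balance-BAI} satisfies
\begin{equation}\label{eq:ucb}
z^\top\bar\theta\le\UCB_z\le z^\top\bar\theta+50\,\omega(s)\qquad\text{for all }z\in\Z .
\end{equation}
This remains true if $\nu^t$ may depend on the history before round $t$. Consequently, $\Delta^*(T,\delta)\le50\,\omega(s)$. Similarly, $\Delta^{\na}(T,\delta)\le50\,\omega^{\na}(s)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} with \eqref{eq:floor} gives the characterization.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:regime} and $\omega(s)\le\kappa/4$. The second condition always holds for $\J=\Y$. In every model class,
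\[
\tfrac1{80}\,\omega(s)\le\Delta^*(T,\delta)+R\sqrt s\le51\,\omega(s).
\]
Under bandit feedback at any noise level, we also have
\[
c\,(\rho/R)\,\omega(s)\le\Delta^*(T,\delta)\le50\,\omega(s).
\]
\end{corollary}

Thus $\Delta^*$ and $\omega$ agree up to universal constants whenever $\omega(s)\ge160R\sqrt s$. Under bandit feedback they also agree whenever $\rho/R$ is bounded below. Some exception is unavoidable, since $\Delta^*=0$ when $d=1$ and $\sigma=0$.

\subsection{Proof Sketch of Theorem \ref{thm:upper}}

\paragraph{First step.} After a change of variables, the objective in Lemma~\ref{lem:rule} is convex in the rule. By the minimax theorem, we may let the adversary move first, with one prior $P$ for the outer maximum and one prior $Q_z$ for each $c_z$. The learner answers with the design that \eqref{eq:omega} assigns to $P$, and with the scores that best separate $P$ from each $Q_z$.

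\paragraph{Second step.} The choice of $c_z$ makes each upper confidence bound valid, however the rules are selected. Lemma~\ref{lem:rule} shows that the potential $\sum_z\exp((S_z+S_{-z})/2)$ grows in expectation by a factor of at most $1+s$ per round. Hence all widths are $O(L)$ at the end.

\section{Linear Bandits at Every Noise Level}

This section assumes bandit feedback, except in Theorem~\ref{thm:adapt}(a).

\subsection{The Least Favorable Covariance}

Let $\Theta=\{\theta:\|\theta\|_2\le B\}$. For $\Sigma\succ0$, define
\begin{equation}\label{eq:gamma}
A_\Sigma(\lambda):=\sum_{x\ne0}\frac{\lambda_x\,xx^\top}{\sigma^2+x^\top\Sigma x},\qquad
\Gamma_\J:=\sup_{\Sigma\succ0,\ \tr\Sigma\le B^2}\ \inf_{\lambda}\ \max_{(x,x')\in\J}\|x-x'\|^2_{A_\Sigma(\lambda)^{-1}},
\end{equation}
where $\lambda$ ranges over the designs that make $A_\Sigma(\lambda)$ invertible. Let $\beta>0$ be the maximum over $\lambda$ of the smallest eigenvalue of $B^2A_{B^2I}(\lambda)$.

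\begin{theorem}\label{thm:ball}
For every arm set and every $\sigma\ge0$,
\[
\omega_\J(s)\le47\sqrt{\Gamma_\J s}\quad\text{if }s\le d^{-2},\qquad\qquad
\omega_\J(s)\ge\tfrac15\sqrt{\Gamma_\J s}\quad\text{if }s\le\beta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ball}. Outside the exception described after Corollary~\ref{cor:main}, the optimal error probability for small $\Delta$ and large $T$ is therefore $\exp(-\Theta(T\Delta^2/\Gamma_\I))$. If $\sigma=B=1$ and $\|x\|_2\le1$, every denominator in \eqref{eq:gamma} lies in $[1,2]$. Then $\Gamma_{\mathrm{Adj}}\le\Gamma_\I\le2\Gamma_{\mathrm{Adj}}$, which recovers the complexity \eqref{eq:adj}. For the standard basis,
\begin{equation}\label{eq:basis}
d\sigma^2+B^2\le\Gamma_\I\le2(d\sigma^2+B^2).
\end{equation}
The lower bound follows by taking $\Sigma=B^2I/d$, and the upper bound by taking $\lambda_i\propto\sigma^2+\Sigma_{ii}$. So the learner pays for the noise once per arm, but for the non-stationarity only once.

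\subsection{The Value of Adaptivity}

By the \textbf{bounded-reward model} we mean bandit feedback with $\sigma=0$ and
\[
\Theta=\{\theta:|x^\top\theta|\le1\text{ for all }x\in\X\}.
\]
This is the usual adversarial linear bandit. Here $R_\Y\le2$. If $d\ge3$, a plane orthogonal to one arm shows that $\rho_\Y\ge1$. So in this model $\Delta^*_\Y$ and $\omega_\Y$ agree up to universal constants for \emph{every} arm set with $d\ge3$.

\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] In every model class, $\omega^{\na}(s)\le6\sqrt d\,\omega(s)$.
\item[(b)] Let $\X$ be the standard basis with $d\ge C$, let $\Theta$ be the Euclidean ball of radius $B$, and let $\sigma\le B/\sqrt d$. For $s\le d^{-2}$,
\[
\Delta^*_\I(T,\delta)\le CB\sqrt s\qquad\text{and}\qquad\Delta^{\na}_\I(T,\delta)\ge cB\sqrt{ds}.
\]
\item[(c)] For every $n\ge C$ there is an arm set in dimension $d=n(n+1)$ such that, in the bounded-reward model and for $s\le n^{-3}$,
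\[
\Delta^*_\Y(T,\delta)\le C\sqrt{ns}\qquad\text{and}\qquad\Delta^{\na}_\Y(T,\delta)\ge c\,n\sqrt s .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:adapt}. In terms of the error exponent, every non-adaptive algorithm loses a factor of order $d$ in (b) and of order $\sqrt d$ in (c). Part (c) shows that the optimality of a fixed design for adversarial multi-armed bandits \citep{abbasi} does not extend to adversarial linear bandits.

\subsection{Bounded Rewards and the Banach--Mazur Distance}

For a symmetric convex body $\K\subset\R^d$, let $\BM(\K)$ be the least $b$ such that $\mathcal E\subseteq\K\subseteq b\,\mathcal E$ for some centered ellipsoid $\mathcal E$.

\begin{theorem}\label{thm:bm}
Let $\K=-\K$ be a full-dimensional polytope in $\R^d$, with $d\ge3$. Consider the bounded-reward model, and assume \eqref{eq:regime} with $\J=\Y$ and $s\le1/(72d^2)$. Every arm set with convex hull $\K$ satisfies
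\[
\Delta^*_\Y(T,\delta)\ge c\,\BM(\K)\sqrt{s/\log d}.
\]
There are $2^d$ points of $\K$ such that every such arm set containing them satisfies
\[
\Delta^*_\Y(T,\delta)\le350\,\BM(\K)\sqrt s .
\]
\end{theorem}

The proof is in Appendix~\ref{app:bm}. John's theorem gives $\BM(\K)^2\le d$, so the factor $d$ of the G-optimal design is the worst case. For polytopes within a constant factor of the $\ell_p$ ball, $\BM(\K)^2$ is of order $d^{|1-2/p|}$. For $p=2$ the error exponent is thus bounded below independently of the dimension.

\section{Future Work}

Our bounds match when $\log(1/\delta)$ is at least of order $\log|\J|$, and they do not determine the complexity at constant confidence. For exact identification they also require a gap below the edge margin. Above it, only some edges can be exposed. A related difficulty arises when $\Theta$ is not symmetric, because the adversary can no longer cancel its first phase.

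On the algorithmic side, \textsf{Balance-BAI} takes $\delta$ as an input and solves an infinite-dimensional convex program, and we make no claim about its running time. It would be useful to have an efficient version that does not need $\delta$. Finally, we do not know whether the logarithm in Theorem~\ref{thm:bm} is necessary.

\appendix

\section{Lower Bound on the Critical Gap}\label{app:lower}

Let $n=\lfloor T/3\rfloor$. Since $T\ge L\ge\log(1/\delta_0)$, we have $T/5\le n\le T/3$ for small $\delta_0$. If the models are drawn independently, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:hoeff}
\P\big(\|\bar\theta-\E\bar\theta\|_\J>2R\sqrt s\big)\le|\J|\,e^{-2L}\le\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\begin{proof}
Fix $0<b<\min\{\omega(s),\kappa\}$. Suppose that an algorithm meets the goal at some level $\Delta<b/40-2R\sqrt s$. We derive a contradiction.

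\emph{The first phase.} Choose a prior $P$ for which the inner value in \eqref{eq:omega} exceeds $b$. Let $\lambda_x$ be the expected fraction of the first $n$ rounds in which $x$ is played, when $\nu^1,\dots,\nu^n$ are drawn independently from $P$. This design does not depend on the later models.

There is a prior $Q$ with $D_\lambda(P,Q)\le s$ and $\|\theta(Q)-\theta(P)\|_\J>b$. Choose $\alpha<1/2$ such that $Q'=(1-\alpha)P+\alpha Q$ and $v=\theta(Q')-\theta(P)$ satisfy $\|v\|_\J=b/2$. Let $p,q$ be densities of $P_x,Q_x$. By $\KL\le\chi^2$ and \eqref{eq:hel},
\begin{equation}\label{eq:kl}
\KL(P_x,Q'_x)\le\int\frac{\alpha^2(p-q)^2}{(1-\alpha)p+\alpha q}\le\alpha\int\frac{(p-q)^2}{p+q}\le h^2(P_x,Q_x).
\end{equation}

\emph{The second phase.} If $\J=\Y$, put $w=0$. If $\J=\I$, take $(x,x')\in\I$ with $(x'-x)^\top v=b/2$, and let $w\in\conv(\Theta)$ expose this edge with margin $\kappa$. Put $m=(\theta(P)+\theta(Q'))/2$. Since $T-n\ge2n$ and $\conv(\Theta)$ is symmetric, the vector $\frac n{T-n}(w-m)$ lies in $\conv(\Theta)$. It therefore equals $\theta(P')$ for some prior $P'$.

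Under $\P$, draw the first $n$ models from $P$. Under $\Q$, draw them from $Q'$. Under both, draw the remaining models from $P'$, and let all draws be independent. Then
\[
\E_\P\bar\theta=\frac nT\Big(w-\frac v2\Big),\qquad\E_\Q\bar\theta=\frac nT\Big(w+\frac v2\Big).
\]
By the chain rule and \eqref{eq:kl}, the KL divergence between the two laws of the learner's history and output is at most $nD_\lambda(P,Q)\le L/3$. So every event $E$ determined by $\widehat x$ satisfies
\begin{equation}\label{eq:bh}
\P(E^c)+\Q(E)\ge\tfrac12\delta^{1/3}>4\delta,
\end{equation}
where the last step holds for $\delta\le1/32$.

\emph{The case $\J=\I$.} We have $(x-x')^\top(w-v/2)=b/4$. Every other neighbor $y$ of $x$ satisfies
\[
(x-y)^\top(w-v/2)\ge\kappa-\|v\|_\I/2\ge b/4 .
\]
By \eqref{eq:hoeff}, with $\P$-probability at least $1-\delta$, the arm $x$ beats all its neighbors under $\bar\theta$ by at least $b/20-2R\sqrt s>\Delta$. By Lemma~\ref{lem:adj}, $x$ is then the best arm and the min-gap is at least $\Delta$. Hence $\P(\widehat x\ne x)\le2\delta$. In the same way, $\Q(\widehat x\ne x')\le2\delta$. This contradicts \eqref{eq:bh} for $E=\{\widehat x=x\}$.

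\emph{The case $\J=\Y$.} The two means are $-u$ and $u$, where $u=nv/(2T)$. Every arm $y$ satisfies
\[
\Reg_{-u}(y)+\Reg_u(y)=\|u\|_\Y\ge b/20 .
\]
Also, $\theta\mapsto\Reg_\theta(y)$ is $1$-Lipschitz for $\|\cdot\|_\Y$. By \eqref{eq:hoeff}, the event $E=\{\Reg_{-u}(\widehat x)<b/40\}$ has $\P(E^c)\le2\delta$. Likewise, $\Q(E)\le\Q(\Reg_u(\widehat x)>b/40)\le2\delta$. This contradicts \eqref{eq:bh}.

For a non-adaptive algorithm, $\lambda$ does not depend on $P$. We may then choose both $P$ and $Q$ after $\lambda$, and the same proof applies with $\omega^{\na}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(b)}

\begin{proof}
Fix $0<r<\rho$ and a plane $H$ as in the definition of $\rho$. Since $\Theta$ is bounded, $\|\cdot\|_\J$ is a norm on $H$. Choose $z_1,z_2\in\Z$ whose restrictions to $H$ have the largest determinant in absolute value. By Cramer's rule, each $z\in\Z$ agrees on $H$ with a combination of $z_1,z_2$ whose coefficients lie in $[-1,1]$. Define a linear map $\Lambda:\R^2\to H$ by $z_i^\top\Lambda g=rg_i/2$. Then $\|\Lambda g\|_\J\le r\|g\|_2$.

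\emph{The instance.} Use zero noise. For $t\le n$, let $\theta_t=\Lambda g_t\in\Theta$, where the $g_t$ are independent and uniform on the unit circle. For each arm $x$, choose an orthonormal basis $(e_x,e_x')$ of $\R^2$ with $x^\top\Lambda e'_x=0$. Write
\[
g_t=b_t+\xi_ta_t,\qquad b_t=\alpha_te_{x_t},\qquad a_t=\sqrt{1-\alpha_t^2}\;e'_{x_t},\qquad\xi_t\in\{-1,1\}.
\]
By rotation invariance, the variables $\alpha_t$, the variables $\xi_t$ and the learner's random seed are all independent. The $\xi_t$ are fair signs, $\E\alpha_t=0$ and $\E\alpha_t^2=1/2$.

Since $\E\sum_t\|a_t\|_2^2=n/2$, some $i\in\{1,2\}$ has $\E\sum_ta_{t,i}^2\ge n/4$. Write $z_i=x'-x$ with $(x,x')\in\J$. For $t>n$, let $\theta_t=w$. Here $w=0$ if $\J=\Y$, and $w\in\Theta$ exposes the edge $(x,x')$ with margin $\kappa$ if $\J=\I$. Then
\[
\bar\theta=\theta^0+\theta^\xi+\frac{T-n}T\,w,\qquad\theta^0:=\frac1T\Lambda\sum_{t\le n}b_t,\qquad\theta^\xi:=\frac1T\Lambda\sum_{t\le n}\xi_ta_t .
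\]
Let $\mathcal G$ be the $\sigma$-field generated by the seed and the $\alpha_t$. It determines $\widehat x$, $\theta^0$ and all the $a_t$, and it is independent of $\xi$.

Let $G\in\mathcal G$ be the event that $\sum_ta_{t,i}^2\ge n/8$ and $\|\sum_tb_t\|_2\le4\sqrt n$. The first condition has probability at least $1/7$, because the sum is at most $n$. The second fails with probability at most $1/32$, because the $b_t$ are martingale differences. So $\P(G)\ge1/10$.

\emph{A large unobserved deviation.} Condition on $\mathcal G$ and assume that $G$ holds. Let
\[
F=\Big\{\xi:\sum_t\xi_ta_{t,i}\ge n\sqrt s/8-2\sqrt n\Big\}.
\]
Consider independent signs with means $\sqrt s\,a_{t,i}$. By Chebyshev's inequality, they lie in $F$ with probability at least $3/4$. Their KL divergence from fair signs is at most $ns\le L/3$. Data processing gives $\frac34\log(1/\P(F\mid\mathcal G))-\log2\le L/3$, and hence $\P(F\mid\mathcal G)\ge\sqrt\delta/3$. For $\xi\in F$ and small $\delta_0$,
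\begin{equation}\label{eq:dev}
z_i^\top\theta^\xi-2\|\theta^0\|_\J\ge r\sqrt s\Big(\frac1{80}-\frac9{\sqrt L}\Big)\ge\frac{r\sqrt s}{160}=:\gamma .
\end{equation}

\emph{The case $\J=\Y$.} For $\xi\in F$, compare $\widehat x$ with $x'$ under the signs $\xi$, and with $x$ under the signs $-\xi$. This gives
\[
\Reg_{\theta^0+\theta^\xi}(\widehat x)+\Reg_{\theta^0-\theta^\xi}(\widehat x)\ge z_i^\top\theta^\xi+(x+x'-2\widehat x)^\top\theta^0\ge\gamma .
\]
So the regret is at least $\gamma/2$ for one of $\xi$ and $-\xi$. This event has total probability at least $\sqrt\delta/60>\delta$.

\emph{The case $\J=\I$.} Let $\xi\in F$. By \eqref{eq:dev}, $x'$ beats $x$ by at least $\gamma$ under the signs $\xi$, and $x$ beats $x'$ by at least $\gamma$ under $-\xi$. So with probability at least $\sqrt\delta/60$, one endpoint beats the other by at least $\gamma$ and is not the output.

As in \eqref{eq:hoeff}, we have $\|\theta^0+\theta^\xi\|_\I\le2r\sqrt s$ except with probability $\delta$. The winning endpoint then beats its other neighbors by at least $2\kappa/3-2r\sqrt s\ge\gamma$. By Lemma~\ref{lem:adj}, with probability at least $\sqrt\delta/60-\delta>\delta$, the sequence has min-gap at least $\gamma$ and the learner errs.

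In both cases $\Delta^*\ge\gamma/2$. Letting $r$ increase to $\rho$ completes the proof.
\end{proof}

\section{Error Probability of Algorithm \ref{alg}}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix a rule and a model $\nu$. By \eqref{eq:c}, $\ell_z(\nu)\ge2\E_\nu U_z^2\ge0$. By \eqref{eq:floor}, $\eta R\le1/5$, so $\ell_z(\nu)\le2(\frac15+\frac34)<2$. Put
\[
Y_z=U_z(x,o)+c_z-\eta z^\top\theta(\nu).
\]
We have $e^u\le1+u+u^2$ for $|u|\le1$, and $e^u\le1+4u$ for $u\in[0,2]$. Together with \eqref{eq:c} and \eqref{eq:ell}, these give
\begin{equation}\label{eq:mgf}
\E_\nu e^{-Y_z}\le1,\qquad\E_\nu e^{Y_z}\le e^{\ell_z(\nu)}\le1+4\ell_z(\nu).
\end{equation}
We apply these bounds in each round, conditionally on the past and on $\nu^t$. Let $S_{t,z}$ be the value of $S_z$ after round $t$.

\emph{Validity.} By the first bound in \eqref{eq:mgf}, the process $\exp(\eta\sum_{j\le t}z^\top\theta_j-S_{t,z})$ is a supermartingale. By Markov's inequality and a union bound, $z^\top\bar\theta\le\UCB_z$ for all $z$, except with probability $|\Z|e^{-2L}\le\delta/2$.

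\emph{Width.} Let $\Phi_t=\sum_z\exp((S_{t,z}+S_{t,-z})/2)$. The unknown parameter cancels in $Y_z+Y_{-z}$, and $q_z=q_{-z}$. Hence
\[
\frac{\Phi_t}{\Phi_{t-1}}=\sum_zq_ze^{(Y_z+Y_{-z})/2}\le\sum_zq_z\frac{e^{Y_z}+e^{Y_{-z}}}2=\sum_zq_ze^{Y_z}.
\]
By \eqref{eq:mgf} and Lemma~\ref{lem:rule}, the right side has conditional mean at most $1+s$. So $\E\Phi_T\le|\Z|e^L$. Except with probability $\delta/2$, we therefore have $\Phi_T\le2|\Z|e^L/\delta\le e^{3L}$. In that case $S_{T,z}+S_{T,-z}\le6L$ for all $z$, and
\[
\UCB_z+\UCB_{-z}\le\frac{10L}{\eta T}=50\,\omega(s).
\]
Combining this with validity for $z$ and for $-z$ proves \eqref{eq:ucb}.

\emph{The output.} Assume \eqref{eq:ucb}, and call $\max_{y:(y,x)\in\J}\UCB_{y-x}$ the index of the vertex $x$. Let $\J=\I$, and let the min-gap exceed $50\,\omega(s)$. Then $x_*$ has a negative index. Every other vertex has a better neighbor by Lemma~\ref{lem:adj}, and hence a positive index. So $\widehat x=x_*$.

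Now let $\J=\Y$. The index of $x_*$ is at most $50\,\omega(s)$, and so is the index of $\widehat x$. The regret of a vertex is at most the positive part of its index, so $\Reg_{\bar\theta}(\widehat x)\le50\,\omega(s)$.

\emph{The non-adaptive bound.} Replace $\omega$ by $\omega^{\na}$ in the definition of $\eta$. Fix a design $\lambda$ whose value in the definition of $\omega^{\na}(s)$ is at most $\frac65\omega^{\na}(s)$. The proof of Lemma~\ref{lem:rule} below goes through with this $\lambda$ held fixed. The resulting algorithm draws all its arms independently from $\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rule}}

\begin{proof}
Parametrize a rule by $\lambda$ and the functions $g_{z,x}(o)=\lambda_xU_z(x,o)$. The constraints $|g_{z,x}|\le\lambda_x/2$ define a convex set. For priors $P$ and $(Q^z)_{z\in\Z}$, let
\[
F=\sum_zq_z\Big\{\eta z^\top\big(\theta(Q^z)-\theta(P)\big)+\sum_x\int g_{z,x}\,d(P_x-Q^z_x)+\sum_x\int\frac{g_{z,x}^2}{\lambda_x}\,d(P_x+Q^z_x)\Big\},
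\]
with $0/0=0$. This function is convex in $(\lambda,g)$. It is affine and weakly continuous in the priors, which range over a compact convex set. By \eqref{eq:c} and \eqref{eq:ell}, its maximum over the priors equals $\max_\nu\sum_zq_z\ell_z(\nu)$. By the minimax theorem, it suffices to prove that $\inf_{\lambda,g}F\le6s/25$ for all fixed priors.

Given $P$, choose $\lambda$ for which the innermost supremum in \eqref{eq:omega} is at most $\frac65\omega(s)$. Every prior $Q$ then satisfies
\begin{equation}\label{eq:offset}
\eta\,\|\theta(Q)-\theta(P)\|_\J\le\tfrac6{25}\max\{s,D_\lambda(P,Q)\}.
\end{equation}
This is immediate if $D_\lambda(P,Q)\le s$. Otherwise, apply that case to $(1-\alpha)P+\alpha Q$ with $\alpha=s/D_\lambda(P,Q)$, which is allowed by the convexity of $h^2$.

Let $p,p'$ be densities of $P_x,Q^z_x$. The function $U=(p'-p)/(2(p+p'))$ takes values in $[-\frac12,\frac12]$. By \eqref{eq:hel},
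\[
\int\big[U(p-p')+U^2(p+p')\big]=-\frac14\int\frac{(p-p')^2}{p+p'}\le-\frac14h^2(P_x,Q^z_x).
\]
Continuous functions with values in $[-\frac12,\frac12]$ approximate $U$ in $L^1(P_x+Q_x^z)$. Hence \eqref{eq:offset} gives
\[
\inf_gF\le\sum_zq_z\Big\{\tfrac6{25}\max\{s,D_\lambda(P,Q^z)\}-\tfrac14D_\lambda(P,Q^z)\Big\}\le\frac{6s}{25}<\frac s4 .
\]

For a fixed rule, the set of $q$ that satisfy the strict inequality is open. Finitely many of these sets cover $\triangle_\Z$, and we select the first one that contains $q$.
\end{proof}

\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}

We use one lemma for upper bounds on the modulus and one for lower bounds.

\begin{lemma}\label{lem:est}
Fix $\lambda$, $P$ and $z\in\R^d$. Let $f(x,o)$ satisfy $\sup_\nu\E_\nu f^4<\infty$ and $\E_Pf^2\le W$. Suppose that, for all $\nu$,
\[
\E_\nu f=z^\top\theta(\nu),\qquad\E_\nu f^4\le M(\E_\nu f^2+W).
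\]
If $D_\lambda(P,Q)\le s$, then $\big(z^\top(\theta(Q)-\theta(P))\big)^2\le12Ws+4Ms^2$.
\end{lemma}
\begin{proof}
Let $S=\E_Pf^2+\E_Qf^2$. Applying \eqref{eq:hel} to $f^2$ gives
\[
S\le2W+\sqrt{2sM(S+2W)}\le3W+sM+S/2 .
\]
So $S\le6W+2sM$. Now apply \eqref{eq:hel} to $f$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let the vector $g$ have independent coordinates. Suppose that each is either standard Gaussian or has density $\cos^2(\pi u/2)$ on $[-1,1]$. For $a\ne0$ and $t\in\R$, the laws of $a^\top g$ and $a^\top g+t$ satisfy $h^2\le\pi^2t^2/(4\|a\|_2^2)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the square root of the density of $g$. The matrix $\int\nabla\varphi\nabla\varphi^\top$ is diagonal, and its entries are $1/4$ or $\pi^2/4$. Translating $g$ by $y=ta/\|a\|_2^2$ translates $a^\top g$ by $t$. By data processing,
\[
h^2\le\|\varphi(\cdot-y)-\varphi\|_{L^2}^2\le\int(y^\top\nabla\varphi)^2\le\frac{\pi^2}4\|y\|_2^2 .\qedhere
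\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Write $\Gamma=\Gamma_\J$ and $\tau_x^2=\sigma^2+x^\top\Sigma x$. The zero arm, if present, contributes nothing below.

\emph{Upper bound.} Given $P$, let $\Sigma=\frac12(\E_P\theta\theta^\top+B^2I/d)$, which is feasible in \eqref{eq:gamma}. Take a design whose value in \eqref{eq:gamma} is at most $2\Gamma$, and take the G-optimal design for the vectors $x/\tau_x$. Let $\lambda$ be their average and put $A=A_\Sigma(\lambda)$. Fix $z\in\Z$ and let $w_x=z^\top A^{-1}x/\tau_x$. Then
\[
\sum_x\lambda_xw_x^2=\|z\|^2_{A^{-1}}\le4\Gamma,\qquad w_x^2\le4\Gamma\cdot2d .
\]
Define $f(x,r)=w_xr/\tau_x$, which is unbiased for $z^\top\theta$. Since $\E_P[r^2\mid x]\le2\tau_x^2$, we have $\E_Pf^2\le8\Gamma$.

In every model, $(x^\top\theta)^2\le B^2\|x\|_2^2\le2d\tau_x^2$ and $\E\epsilon^4\le16\sigma^4$. Hence
\[
\E_\nu[r^4\mid x]\le8(x^\top\theta)^4+128\sigma^4\le16d\,\tau_x^2\,\E_\nu[r^2\mid x]+128\tau_x^4 .
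\]
It follows that
\[
\E_\nu f^4\le8d\Gamma\,(16d\,\E_\nu f^2+512\Gamma)\le512d^2\Gamma\,(\E_\nu f^2+8\Gamma).
\]
For $s\le d^{-2}$, Lemma~\ref{lem:est} gives $\omega(s)^2\le96\Gamma s+2048d^2\Gamma s^2\le47^2\,\Gamma s$.

\emph{Lower bound.} Fix a feasible $\Sigma$, with spectral decomposition $\sum_j\mu_j^2u_ju_j^\top$. Let $P$ use $\mathcal N(0,\sigma^2)$ noise and the parameter $\theta=\frac12\sum_j\mu_jg_ju_j$, where the $g_j$ are independent with density $\cos^2(\pi u/2)$. Then $\|\theta\|_2\le B/2$. For $\|v\|_2\le B/2$, let $Q$ be obtained from $P$ by adding $v$ to $\theta$.

Under $P$, the reward of arm $x$ has the form in Lemma~\ref{lem:shift}, with $\|a\|_2^2=\sigma^2+x^\top\Sigma x/4\ge\tau_x^2/4$. Therefore, for every design $\lambda$,
\[
D_\lambda(P,Q)\le\pi^2\,v^\top A_\Sigma(\lambda)v .
\]
Given $\lambda$, let $\lambda^\circ$ attain $\beta$ and put $A=A_\Sigma((\lambda+\lambda^\circ)/2)$. Since $\Sigma\preceq B^2I$, we have $A\succeq\beta I/(2B^2)$. Let $z\in\Z$ maximize $\|z\|_{A^{-1}}$, and take
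\[
v=\frac{\sqrt s}5\cdot\frac{A^{-1}z}{\|z\|_{A^{-1}}}.
\]
Then $v^\top Av=s/25$, so $D_\lambda(P,Q)\le2\pi^2s/25\le s$. For $s\le\beta$ we also have $\|v\|_2^2\le2B^2/25\le B^2/4$. Finally, $z^\top v=\sqrt s\,\|z\|_{A^{-1}}/5$, and $\|z\|_{A^{-1}}^2$ is at least the infimum in \eqref{eq:gamma}. Taking the supremum over $\Sigma$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

\begin{proof}[Proof of (a)]
For each $z\in\Z$, apply Lemma~\ref{lem:rule} with $q$ concentrated on $z$. Let $\lambda^z$ and $U_z$ be the resulting design and score. The bias $c_z+\E_\nu U_z-\eta z^\top\theta(\nu)$ is at least $\E_\nu U_z^2$ by \eqref{eq:c}, and at most $s/4-\E_\nu U_z^2$ by the lemma. So the bias lies in $[0,s/4]$, and $\E_\nu U_z^2\le s/8$.

For any priors $P,Q$, put $v=\theta(Q)-\theta(P)$. By \eqref{eq:hel}, $\eta|z^\top v|\le s/4+\sqrt{sD_{\lambda^z}(P,Q)/2}$. Therefore
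\[
(z^\top v)^2\le25\,\omega(s)^2\Big(\frac18+\frac{D_{\lambda^z}(P,Q)}s\Big).
\]
Let $(p_z)$ be a G-optimal design for $\Z$ in its span, and put $\lambda=\sum_zp_z\lambda^z$. If $D_\lambda(P,Q)\le s$, then
\[
\|v\|_\J^2\le d\sum_zp_z(z^\top v)^2\le25d\,\omega(s)^2\cdot\frac98\le36d\,\omega(s)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:basis}, $\Gamma_\I\le4B^2$. Theorems~\ref{thm:upper} and~\ref{thm:ball} give the upper bound.

Given a design $\lambda$, choose $i$ with $\lambda_i\le1/d$. Use zero noise. Let $P$ be uniform on $\pm Be_i$, and let $Q$ give these points the weights $(1\pm\sqrt{ds})/2$. Only arm $i$ distinguishes them, so $D_\lambda(P,Q)\le\lambda_i\,ds\le s$. Hence $\omega^{\na}(s)\ge B\sqrt{ds}$.

The vectors $B(e_i+e_j)/\sqrt2$ show that $\kappa\ge B/\sqrt2\ge B\sqrt{ds}$. Also $R=\sqrt2B$. Theorem~\ref{thm:lower}(a) now gives $\Delta^{\na}\ge B\sqrt s\,(\sqrt d/40-2\sqrt2)$.
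\end{proof}

\begin{proof}[Proof of (c)]
Let $\mathcal N$ be a finite symmetric $\frac12$-net of the unit sphere in $\R^n$ that contains $\{\pm n^{-1/2}\}^n$. Then $\max_{u\in\mathcal N}u^\top y\ge\|y\|_2/2$ for all $y$. Write $\theta=(a,b_1,\dots,b_n)$, with each block in $\R^n$. The arms form $n+1$ groups, each indexed by $u\in\mathcal N$. In group $0$ the reward is $u^\top a$. In group $i\ge1$ it is $u^\top b_i+a_i$.

If $\theta\in\Theta$, then all its blocks have norm at most $2$. Conversely, if all blocks have norm at most $1/2$, then $\theta\in\Theta$.

\emph{Upper bound.} Given $P$, give group $0$ the mass $\mu_0=1/2$. Divide the remaining mass in proportion to $\E_Pa_i^2+1/n$. These numbers sum to at most $5$, so group $i$ receives mass $\mu_i\ge(\E_Pa_i^2+1/n)/10$. Within a group, draw $u$ uniformly from $\{\pm n^{-1/2}\}^n$. For a unit vector $y$, let
\[
f=\mathbf 1\{\text{group }i\text{ is played}\}\cdot n(y^\top u)\,r/\mu_i .
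\]
This is unbiased for $y^\top b_i$ if $i\ge1$, and for $y^\top a$ if $i=0$. Also $|f|\le10n^2$.

We have $\E(y^\top u)^2(u^\top b)^2\le3\|b\|_2^2/n^2$, and the odd moments of $u$ vanish. So $\E_Pf^2\le(12+n\E_Pa_i^2)/\mu_i\le120n$ for $i\ge1$, and $\E_Pf^2\le24$ for $i=0$. Apply Lemma~\ref{lem:est} with $W=120n$ and $M=100n^4$. For $s\le n^{-3}$, each of these functionals moves by at most $\sqrt{1840ns}$. Every contrast is a sum of at most four of them. Hence $\omega(s)\le C\sqrt{ns}$, and Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} Given $\lambda$, some group $i\ge1$ has mass at most $1/n$. The matrix $\sum\lambda_xuu^\top$, summed over this group, has trace at most $1/n$. So some unit vector $y$ satisfies $\sum\lambda_x(u^\top y)^2\le n^{-2}$ over the group.

Under $P$, let $a=ge_i/2$, with $g$ of density $\cos^2(\pi u/2)$, and let the other blocks vanish. Under $Q$, also set $b_i=ty$, where $t=n\sqrt s/\pi\le1/2$. Only group $i$ distinguishes the two priors. Lemma~\ref{lem:shift} gives $D_\lambda(P,Q)\le\pi^2t^2/n^2=s$, while $\|\theta(Q)-\theta(P)\|_\Y\ge t$. By Theorem~\ref{thm:lower}(a), $\Delta^{\na}\ge(n/(40\pi)-4)\sqrt s$.
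\end{proof}

\section{Proof of Theorem \ref{thm:bm}}\label{app:bm}

\begin{proof}
Write $b=\BM(\K)$, and note that $\Theta$ is the polar body of $\K$.

\emph{Upper bound.} The model is invariant under linear changes of coordinates. We may therefore assume that $\K$ contains the Euclidean unit ball and lies in the ball of radius $b$. Then $\|\theta\|_2\le1$ on $\Theta$, and $\|z\|_2\le2b$ on $\Z$. Play $x=u/\sqrt d\in\K$, with $u$ uniform on $\{-1,1\}^d$. The function
\[
f=\sqrt d\,(z^\top u)\,r=(z^\top u)(u^\top\theta)
\]
is unbiased for $z^\top\theta$. Its second moment is at most $3\|z\|_2^2\|\theta\|_2^2\le12b^2$. By \eqref{eq:hel}, $\omega(s)\le7b\sqrt s$, and Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} Put $k=1+\log(2d)$. Since $\rho_\Y/R_\Y\ge1/2$, Corollary~\ref{cor:main} reduces the claim to $\omega(s)\ge\frac15b\sqrt{s/k}$. We prove this in four steps.

\emph{Step 1: a least favorable covariance.} Let $\mathcal A$ be the convex set of matrices $A\succ0$ with $\|x\|_{A^{-1}}\le1$ for all $x\in\V$. For $A\in\mathcal A$, the ellipsoid $\{y:\|y\|_{A^{-1}}\le1\}$ contains $\K$. After division by $\max_{\theta\in\Theta}\|\theta\|_A$, it is contained in $\K$. So $\max_{\theta\in\Theta}\theta^\top A\theta\ge b^2$.

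By the minimax theorem, some $\Sigma_1\in\conv\{\theta\theta^\top:\theta\in\Theta\}$ satisfies $\tr(\Sigma_1A)\ge b^2$ for all $A\in\mathcal A$. Let $\Sigma$ be the average of $\Sigma_1$ and the second-moment matrix of a G-optimal design on $\Theta$. Write $\Sigma=\sum_jp_j\theta_j\theta_j^\top$ as a finite convex combination with $\theta_j\in\Theta$. Then $\|\theta_j\|^2_{\Sigma^{-1}}\le2d$. By homogeneity,
\begin{equation}\label{eq:dual}
\tr(\Sigma A)\cdot\max_{x\in\V}\|x\|^2_{A^{-1}}\ge b^2/2\qquad\text{for all }A\succ0 .
\end{equation}

\emph{Step 2: the priors.} Let $J\sim p$, let $g$ be uniform on $[-1,1]$, and let $\zeta$ be uniform on $\Theta$, all independently. Let $P$ be the law of $(g\theta_J+\zeta)/2\in\Theta$. If $\|v\|^2_{\Sigma^{-1}}\le1/(72d)$, then
\[
1+6g\,\theta_J^\top\Sigma^{-1}v
\]
is non-negative and has mean one. Let $Q^v$ be the law of $(g\theta_J+\zeta)/2$ after reweighting by this density. Since $\E g=0$ and $\E g^2=1/3$, we have $\theta(Q^v)-\theta(P)=v$.

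\emph{Step 3: one reward carries little information.} Fix an arm $x\ne0$. Let $f_j$ be the density of $2r=g\,x^\top\theta_j+x^\top\zeta$ given $J=j$, and put $f=\sum_jp_jf_j$. Let $m_j(y)=\E[g\mid2r=y,J=j]\,f_j(y)$, so that $|m_j|\le f_j$. Under $Q^v$, the density of $2r$ is $f+6\psi^\top v$, where $\psi=\sum_jp_jm_j\Sigma^{-1}\theta_j$. Since $h^2\le\chi^2$,
\[
h^2(P_x,Q^v_x)\le v^\top F_xv,\qquad F_x:=36\int\frac{\psi\psi^\top}f .
\]
The coordinates of $j\mapsto\Sigma^{-1/2}\theta_j$ are orthonormal in $L^2(p)$. By Bessel's inequality,
\[
\psi^\top\Sigma\psi\le\sum_jp_jm_j^2\le f\cdot\max_jf_j .
\]
Hence $\tr(\Sigma F_x)\le36\int\max_jf_j$.

To bound this integral, let $t=\max_{\theta\in\Theta}x^\top\theta$. The density $\phi$ of $x^\top\zeta$ is even. By Brunn's theorem, $\phi^{1/(d-1)}$ is concave on $[-t,t]$. So $\phi$ is largest at $0$, and $\phi(y)\ge\phi(0)(1-|y|/t)^{d-1}$ on that interval. Integrating gives $\phi\le d/(2t)$, and therefore $f_j\le d/(2t)$.

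Each $f_j$ is even and log-concave, because convolution preserves both properties. It is thus non-increasing in $|y|$, which gives $f_j(y)\le1/(2|y|)$. It vanishes outside $[-2t,2t]$. Consequently,
\[
\int\max_jf_j\le2\int_0^{2t}\min\Big\{\frac d{2t},\frac1{2y}\Big\}\,dy=1+\log(2d)=k .
\]
For the zero arm, put $F_0=0$.

\emph{Step 4: the perturbation.} Given a design $\lambda$, let $A=\sum_x\lambda_xF_x+\Sigma^{-1}/d$. Then $\tr(\Sigma A)\le37k$. By \eqref{eq:dual}, some $x\in\V$ has $\|x\|^2_{A^{-1}}\ge b^2/(74k)$. Take $v=\sqrt s\,A^{-1}x/\|x\|_{A^{-1}}$, so that $v^\top Av=s$.

Then $\|v\|^2_{\Sigma^{-1}}\le ds\le1/(72d)$, so $Q^v$ is a valid prior, and $D_\lambda(P,Q^v)\le s$. Since $-x$ is also a vertex,
\[
\|v\|_\Y\ge2x^\top v=2\sqrt s\,\|x\|_{A^{-1}}\ge\tfrac15\,b\sqrt{s/k}.\qedhere
\]
\end{proof}

\end{document}
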